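# How many parameters are needed to test lower semicontinuity of the feasible set relative to its domain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with $n$ variables and arbitrarily many inequalities, under uniform perturbations that preserve consistency. When all the data are perturbed, lower semicontinuity of the feasible set is known to be testable along lines. We determine what must replace lines when only the right-hand side, or only the left-hand side, is perturbed. If the coefficients may be unbounded, affine subspaces of dimension $\max\{2,n\}$ suffice in both cases, and this number cannot be lowered. For $n\ge3$ we construct countable unbounded systems at which lower semicontinuity fails, although it holds along every real-analytic family of perturbations of size $O(|\alpha|)$ with parameter $\alpha\in\mathbb R^{n-1}$. For bounded or continuous systems, the exact dimension is $2$ for the right-hand side. For the left-hand side it is $2$ if $n=1$ and $1$ if $n\ge2$.

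**Mathematics Subject Classification (2020):** *Primary:* 49K40, 90C34; *Secondary:* 15A39, 52A35, 90C31.

**Key words:** Feasible set mapping, lower hemicontinuity, semi-infinite systems

## 1 Introduction

We consider systems
$$\sigma=\{a_t'x\le b_t,\ t\in T\}$$
in $\mathbb R^n$, with no restriction on $T$, and write $\mathcal F(\sigma)$ for the solution set. Systems with the same index set are compared through the possibly infinite distance
$$\operatorname{dist}(\sigma,\tilde\sigma)=\sup_{t\in T}\|(a_t,b_t)-(\tilde a_t,\tilde b_t)\|_\infty .$$
As in Daniilidis, Goberna, López and Lucchetti [6], there are three settings. The *general* one admits all systems. The *bounded* one admits those with bounded coefficients. In the *continuous* one, $T$ is compact Hausdorff and the coefficients are continuous in $t$.

Let $\Theta_a$ and $\Theta_b$ be the affine spaces of admissible systems with $a$, respectively $b$, fixed. They model right-hand side (RHS) and left-hand side (LHS) perturbations. The restrictions of $\mathcal F$ to them are $\mathcal F_a$ and $\mathcal F_b$, and a superscript $R$ denotes the further restriction to consistent systems. Thus $\mathcal F_a^R$ is *lower semicontinuous* (lsc) at a consistent $\sigma$ if
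$$\mathcal F(\sigma)\subset\operatorname{Liminf}\mathcal F(\sigma_k) \tag{1}$$
for every sequence of consistent systems $\sigma_k\to\sigma$ in $\Theta_a$. Here Liminf is the Painlevé–Kuratowski inner limit, which is always closed.

**Testing along lines.** For a consistent $\sigma$, the map $\mathcal F$ is lsc at $\sigma$ exactly when $\sigma$ has a strong Slater point, that is, a point $x$ with $\sup_t(a_t'x-b_t)<0$ [7]. It is shown in [6] that four of the six maps above are lsc as soon as they are *lower hemicontinuous* (lhc), meaning lsc along every line through $\sigma$. These maps are $\mathcal F$, $\mathcal F^R$, $\mathcal F_a$ and $\mathcal F_b$ (Corollaries 1.7, 2.3 and 3.4, Theorem 4.2 and Remark 4.6 there). We determine how far this principle extends to $\mathcal F_a^R$ and $\mathcal F_b^R$.

**Definition 1.1 (Testing dimension).** Let $d\ge1$. The map $\mathcal F_a^R$ is *$d$-lhc* at $\sigma$ if (1) holds whenever the consistent systems $\sigma_k\to\sigma$ lie in an affine subspace of $\Theta_a$ through $\sigma$ of dimension at most $d$. In each setting, $h_a(n)$ is the least $d$ such that $d$-lhc implies lsc for every $T$ and every consistent system in $\mathbb R^n$. We define $d$-lhc for $\mathcal F_b^R$, and the number $h_b(n)$, in the same way.

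The parameter spaces are in general infinite-dimensional, so it is not clear beforehand that these numbers are finite.

**Theorem 1.2 (Exact testing dimensions).**

(i) *In the general setting, $h_a(n)=h_b(n)=\max\{2,n\}$.*

(ii) *In the bounded and continuous settings, $h_a(n)=2$ for all $n$, whereas $h_b(1)=2$ and $h_b(n)=1$ for $n\ge2$.*

For $n\geq 3$, the lower bound in (i) holds for a much larger class of tests. An *analytic family with $d$ parameters* through $\sigma$ is a map $\alpha\mapsto\sigma(\alpha)$, defined near $0\in\mathbb R^d$, such that each coefficient is real-analytic in $\alpha$ and $\operatorname{dist}(\sigma(\alpha),\sigma)=O(|\alpha|)$. Lower semicontinuity along the family means that (1) holds for consistent $\sigma_k=\sigma(\alpha^k)$ with $\alpha^k\to0$. In an affine subspace only the bounded directions matter, so lower semicontinuity along all analytic families with $d$ parameters implies $d$-lhc.

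**Theorem 1.3 (Analytic families).** *For each $n\ge3$ there is a countable system in $\mathbb R^n$, with unbounded coefficients and a compact segment as feasible set, at which $\mathcal F_a^R$ is not lsc although it is lsc along every analytic family in $\Theta_a$ with at most $n-1$ parameters. There is also such a system for $\mathcal F_b^R$ and $\Theta_b$.*

**Related work.** The closest results we know of are the line tests of [6]. For functions, the difference between continuity and continuity along lines or curves is classical [2, 10]. So is the closed convex function that is continuous along segments of its domain but not along a parabola [9, Section 10]. That parabola is the model for Proposition 2.3. The gap condition of Section 2 is an analogue of conditions known for lower semicontinuous metric projections in spaces of continuous functions [4, 8], and we use it only as a tool. Hoffman-type estimates for semi-infinite systems under RHS perturbations are studied in [5]. The last step in the proof of Theorem 1.3 is a form of Abhyankar's inequality [1], which we derive from resolution of singularities.

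**Notation.** The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $e_i$ is the $i$-th coordinate vector. We write rint for the relative interior and cone for the convex conical hull. Subsequences are relabelled without comment.

**Structure of the paper.** Section 2 develops tools common to both kinds of perturbations. Sections 3 and 4 prove the upper bounds and give the examples in low dimension. Section 5 proves Theorem 1.3 and completes the proof of Theorem 1.2.

## 2 Perturbing a system in normal form

Let $0\le m<n$. Write $z=(u,w)\in\mathbb R^{n-m}\times\mathbb R^m$ and $L=\{w=0\}$. A family of affine functions $(f_t)_{t\in T}$ is in *normal form* if the set $S=\{z:f_t(z)\le0,\ t\in T\}$ has affine hull $L$ and $0\in\operatorname{rint}S$.

Let $\mathcal P$ be either the space $\mathcal P_0$ of constants or the space $\mathcal P_1$ of affine functions of $w$, with norm $\|q\|=\max_{\mathbb B}|q|$. A *perturbation* is a map $p:T\to\mathcal P$ with $\|p\|=\sup_t\|p_t\|<\infty$. We put
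$$S(p)=\{z:f_t(z)+p_t(z)\le0,\ t\in T\}.$$
The origin is *unstable* if there are $p^k\to0$ with $S(p^k)\ne\emptyset$ and $0\notin\operatorname{Liminf}S(p^k)$. A sequence $v^k\to0$ is *bad* if each $S(v^k)$ meets $\operatorname{int}\mathbb B$ and some point of $S\cap\operatorname{int}\mathbb B$ is not in $\operatorname{Liminf}S(v^k)$. Our task is to turn instability into a bad sequence that spans a space of small dimension.

**Definition 2.1 (Gap condition).** The *slack* of $t$ is $s_t=-f_t(0)\ge0$. The index $t$ is *flat* if $f_t$ is constant on $L$, in which case we write $f_t(z)=c_t'w-s_t$. The *gap condition* holds if $\inf\{s_t:t\text{ is not flat}\}>0$, with $\inf\emptyset=+\infty$.

Every index with zero slack is flat, because $0\in\operatorname{rint}S$. The next lemma is the usual $\Delta$-system argument.

**Lemma 2.2 (Disjoint ranges).** *Every sequence of $N$-tuples $(t_k^1,\dots,t_k^N)$, each with distinct entries, has a subsequence along which the maps $k\mapsto t_k^j$ are constant or injective and have pairwise disjoint ranges.*

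**Proof.** First make each map constant or injective. A constant value cannot occur in another position. An injective sequence eventually leaves any finite set, so a greedy selection makes the remaining ranges disjoint. $\square$

**Proposition 2.3 (Systems without a gap).** *Suppose that the gap condition fails.*

(i) *Some space of $\mathcal P_0$-valued perturbations of dimension at most $2$ contains a bad sequence.*

(ii) *If $m\ge1$ and $\sup_t|\nabla f_t|<\infty$, some one-dimensional space of $\mathcal P_1$-valued perturbations contains a bad sequence.*

*If the system is continuous, these spaces can be chosen to consist of continuous perturbations.*

**Proof.** Take non-flat indices $t_k$ with $0<\beta_k:=s_{t_k}\to0$, and put $\alpha_k=\beta_k^{1/4}$. On $L$, the function $f_{t_k}+\beta_k$ is linear and nonzero. We may assume that its normalized gradient converges to a unit vector $\nu\in L$. Choose $0<\delta<1$ with $\delta\nu\in S$, and let $B=\delta\nu+\frac\delta2\mathbb B$. Set
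$$\chi_k=f_{t_k}+\beta_k\ \text{ in case (i)},\qquad \chi_k=f_{t_k}+\beta_k-\alpha_k^3w_1\ \text{ in case (ii)}.$$
For large $k$ we have $\chi_k>0$ on $B\cap L$.

Deleting the constraint $t_k$ does not change the feasible set near $0$. By convexity, the solutions of the remaining constraints still lie in $L$. Helly's theorem therefore gives $J_k\subset T\setminus\{t_k\}$ with $|J_k|\le n+1$ and
$$\{z\in B:\ \chi_k(z)\le0,\ f_t(z)\le0\text{ for }t\in J_k\}=\emptyset. \tag{2}$$

Using Lemma 2.2, pass to a subsequence with the following properties:

- $J_k=\{t_k^1,\dots,t_k^N\}$, and no $t_l$ belongs to $J=\bigcup_kJ_k$;
- each sequence $s_{t_k^j}$ converges in $[0,\infty]$, and no $\beta_l$ equals one of these $N$ limits;
- $\beta_1<1$ and $\beta_{k+1}<\beta_k/4$.

The sets $O_l=\{t:\beta_l/2<s_t<2\beta_l\}$ are disjoint. Choose $\phi_l:T\to[0,1]$ with $\phi_l(t_l)=1$, vanishing on $J$ and outside $O_l$. In general the indicator of $t_l$ will do. In the continuous case, a small neighbourhood $\{t:|s_t-\beta_l|<\varepsilon\}$ of $t_l$ contains only finitely many points of $J$. Hence $t_l\notin\operatorname{cl}J$, and Urysohn's lemma gives a continuous $\phi_l$.

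Put $\eta=\sum_l\phi_l/\alpha_l$. The functions $s\eta$ and $s\eta^2$ are sums of series whose $l$-th terms are bounded by $2\alpha_l^3$ and $2\alpha_l^2$. They are therefore bounded, and continuous in the continuous case.

(i) Let $v^k=2\alpha_ks\eta-\alpha_k^2s\eta^2$. Then
$$f_t(0)+v_t^k=-s_t(1-\alpha_k\eta_t)^2\le0,$$
so $0\in S(v^k)$. Moreover, $v^k$ vanishes on $J$ and equals $\beta_k$ at $t_k$. By (2), $S(v^k)\cap B=\emptyset$.

(ii) Let $e$ be the unit vector of the coordinate $w_1$, and put
$$v_t(z)=-(\nabla f_t)'e+2s_t\eta_t-s_t\eta_t^2w_1 .$$
Then
$$(f_t+\alpha v_t)(z+\alpha e)=f_t(z)+2\alpha s_t\eta_t-\alpha^2s_t\eta_t^2-\alpha s_t\eta_t^2w_1 .$$
For $\alpha=\alpha_k$, the right side is nonpositive at $z=0$, equals $f_t(z)$ for $t\in J$, and equals $\chi_k(z)$ for $t=t_k$. Thus $S(\alpha_kv)$ contains $\alpha_ke$ and misses $B+\alpha_ke$.

In both cases the point $\delta\nu$ is not in the inner limit. $\square$

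**Two normalizations.** For the rest of this section, assume that the origin is unstable, with perturbations $p^k\to0$ of norm at most $1$. After passing to a subsequence, choose $0<\rho<1/4$ such that $L\cap4\rho\mathbb B\subset S$ and $\operatorname{dist}(0,S(p^k))>2\rho$ for all $k$.

Multiply the constant terms of $p^k$ by $\theta\in[0,1]$, leaving the linear parts unchanged. The feasible pairs $(\theta,z)$ form a closed convex set containing $(0,0)$. The distance from $0$ to the feasible set is thus a finite, convex, lower semicontinuous function of $\theta\in[0,1]$, and hence is continuous. Choosing $\theta$ suitably for each $k$, we may assume
$$\operatorname{dist}(0,S(p^k))=2\rho. \tag{3}$$

Next let $E=\{z:f_t(z)\le1,\ t\in T\}$. This closed convex set contains $S$, and
$$S(p)\cap\mathbb B\subset E\quad\text{whenever }\|p\|\le1. \tag{4}$$
Its span has the form $\mathbb R^{n-m}\times W$. Restricting the system to this span preserves $S$, the slacks, flatness and (3), and does not increase $m$. Perturbations of the restricted system extend linearly and isometrically through the orthogonal projection onto $W$. By (4), bad sequences extend to bad sequences. We may therefore assume $\operatorname{int}E\ne\emptyset$. Put $Q=E\cap\rho\mathbb B$.

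**Lemma 2.4 (Finite witnesses).** *Along a subsequence there are points $z^k=(u^k,w^k)\in\operatorname{int}E\cap\operatorname{int}\mathbb B$ converging to some $\bar z\in S$, positive numbers $\varepsilon_k\to0$, and functions*
$$h_k^j=f_{t_k^j}+q_k^j,\qquad t_k^j\in T,\quad q_k^j\in\mathcal P,\quad j=1,\dots,N,$$
*with $t_k^1,\dots,t_k^N$ distinct, such that:*

(a) *$f_t(\bar z)\le-s_t/2$ and $f_t(z^k)\le\varepsilon_k$ for all $t$, and $\|q_k^j\|\le\varepsilon_k$;*

(b) *$h_k^j(z^k)=0$, and $\nabla h_k^1,\dots,\nabla h_k^N$ are linearly independent;*

(c) *$\max_jh_k^j>0$ on $Q$.*

**Proof.** Let $y^k$ be the point of least norm in $S(p^k)$. By (3), we may assume $y^k\to\bar z\in S$ with $|\bar z|=2\rho$. Then $2\bar z\in S$, which gives $f_t(\bar z)\le-s_t/2$.

Let $T_k=\{t:(f_t+p_t^k)(y^k)\ge-1/k\}$. No $z\in Q$ satisfies all the perturbed constraints indexed by $T_k$. Indeed, the other constraint functions are at most $2$ at $z$ and below $-1/k$ at $y^k$. So for such a $z$ and small $\theta>0$, the point $y^k+\theta(z-y^k)$ would lie in $S(p^k)$ and have norm less than $2\rho$.

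By compactness, finitely many perturbed constraints indexed by $T_k$ define a nonempty polyhedron disjoint from $Q$. Separate the two sets strictly and maximize the separating functional over the polyhedron. A basic optimal solution of the dual linear program selects constraints with linearly independent gradients that already exclude $Q$. Adding to each a constant in $[0,1/k]$ makes it vanish at $y^k$, and their maximum remains positive on $Q$.

Fix $z^*\in\operatorname{int}E$ and put $z^k=(1-\theta_k)y^k+\theta_kz^*$ with $0<\theta_k\le1/k$. Since $y^k\in E$, we have $z^k\in\operatorname{int}E$. Also $f_t(z^k)\le\|p^k\|+1/k$ for all $t$. Subtract from each selected function its value at $z^k$. If $\theta_k$ is small enough, this changes the functions by at most $1/k$ and keeps their maximum positive on the compact set $Q$. Finally, pass to a subsequence on which their number is constant. $\square$

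We call each $j\in\{1,\dots,N\}$ a *track*, with *range* $R_j=\{t_k^j:k\ge1\}$. By Lemma 2.2 and further extraction, we may assume the following.

- The ranges are disjoint, and $k\mapsto t_k^j$ is constant (a *fixed* track) or injective (a *moving* track).
- The slacks $s_{t_k^j}$ are all zero or all positive, and converge to some $s^j\in[0,\infty]$. The track is *tight* if $s^j=0$, and *loose* otherwise.
- The gradients $\nabla f_{t_k^j}$ either converge, or tend to infinity in norm with converging directions. In the latter case the track is *steep*.

*Every loose track is steep.* Indeed, $f_{t_k^j}(z^k)\to0$ by (a) and (b). If the gradients converge, then $f_{t_k^j}(\bar z)\to0$, and (a) gives $s^j=0$.

Under the gap condition we also assume, discarding finitely many terms, that all indices in tight tracks are flat. Finally, each $z\in\operatorname{int}E$ is the centre of a ball in $E$ of some radius $r(z)>0$, so
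$$f_t(z)\le1-r(z)|\nabla f_t|\qquad(t\in T). \tag{5}$$

**Corollary 2.5 (Bounded gradients).** *If the origin is unstable and $\sup_t|\nabla f_t|<\infty$, then the gap condition fails.*

**Proof.** No track is steep, so all are tight. Under the gap condition, every $h_k^j$ would depend only on $w$, and so would vanish at $(0,w^k)$. These points tend to $0$, and $Q$ is a neighbourhood of $0$ because the gradients are bounded. This contradicts Lemma 2.4(c). $\square$

A moving track involves infinitely many constraints. The next lemma steers all of them with at most three parameters. The *cost* $\kappa$ of a moving track is given by the following table, whose last column is used in the proof.

| Gradients | Slacks | $\kappa$ | $\psi_l(\alpha)$ |
|---|---|---|---|
| steep | positive | 1 | $0$ |
| steep | zero | 2 | $\alpha_l-\alpha$ |
| not steep | positive | 2 | $\alpha-\alpha_l$ |
| not steep | zero | 3 | $(\alpha-\alpha_l)^2$ |

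In particular, loose tracks have cost $1$.

**Lemma 2.6 (Interpolation along a track).** *Let $\alpha_k\to0$ with $2\varepsilon_k^{1/3}\le\alpha_k\le1$. Let $j$ be a moving track of cost $\kappa$, and write $t_k=t_k^j$. Suppose that $q_k\in\mathcal P$ satisfy $\|q_k\|\le\varepsilon_k$ and $(f_{t_k}+q_k)(z^k)=0$. After passing to a subsequence, there are bounded maps $\omega^1,\dots,\omega^\kappa:R_j\to\mathcal P$ such that $v^k=\sum_{i=1}^\kappa\alpha_k^i\omega^i$ satisfies*
$$v_{t_k}^k=q_k,\qquad (f_t+v_t^k)(z^k)\le0\quad(t\in R_j).$$

**Proof.** Choose the subsequence inductively so that, for all $l<k$:

- $\alpha_k\le\alpha_l/2$;
- $f_{t_l}(z^k)\le-2\alpha_k$, if the slacks are positive;
- $f_{t_k}(z^l)\le-2$, if the track is steep.

The second requirement can be met because $f_{t_l}(z^k)\to f_{t_l}(\bar z)<0$ as $k\to\infty$. The third can be met by (5). Define
$$v_{t_l}^k=\frac{\alpha_k}{\alpha_l}q_l-\alpha_k\psi_l(\alpha_k).$$
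This has the required form, and equals $q_k$ when $l=k$.

Let $l\ne k$. Since $|\alpha_k-\alpha_l|\ge\frac12\max\{\alpha_k,\alpha_l\}$, we have
$$f_{t_l}(z^k)+\frac{\alpha_k}{\alpha_l}q_l(z^k)\le\frac{\alpha_k(\alpha_k^2+\alpha_l^2)}8\le\alpha_k(\alpha_k-\alpha_l)^2 .$$
If $\psi_l(\alpha_k)>0$, then $\psi_l(\alpha_k)\ge(\alpha_k-\alpha_l)^2$, and the desired inequality follows. Otherwise the table shows that either $k>l$ and the slacks are positive, or $k<l$ and the track is steep. In both cases $f_{t_l}(z^k)\le-2\alpha_k$, while $v_{t_l}^k(z^k)\le2\alpha_k$. $\square$

The conclusion survives passage to further subsequences. The lemma can thus be applied to several tracks with the same $\alpha_k$. As the ranges are disjoint, these tracks share the parameters $\alpha_k,\alpha_k^2,\alpha_k^3$.

## 3 Perturbing the right-hand side

**Theorem 3.1 (Upper bounds for $\mathcal F_a^R$).** *Let $\sigma$ be consistent and $m=n-\dim\mathcal F(\sigma)$. Suppose that $\mathcal F_a^R$ is not lsc at $\sigma$. Then $m\le n-1$, and $\mathcal F_a^R$ is not $\max\{2,m+1\}$-lhc at $\sigma$. In the bounded and continuous settings it is not $2$-lhc at $\sigma$.*

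**Proof.** The map is lsc whenever $\mathcal F(\sigma)$ is a singleton [6, Proposition 3.5], so $m\le n-1$. Since inner limits are closed, (1) fails at some point of $\operatorname{rint}\mathcal F(\sigma)$. In suitable orthogonal coordinates centred at this point, the functions $a_t'x-b_t$ are in normal form and the origin is unstable for $\mathcal P=\mathcal P_0$.

If the gap condition fails, Proposition 2.3(i) applies. By Corollary 2.5, this settles the bounded and continuous settings. It remains to find, under the gap condition, a bad sequence in a space of dimension at most $m+1$.

Let $r$ be the number of fixed tracks, all of which are tight, and let $r'$ be the number of moving tight tracks. The gradients of the corresponding $h_k^j$ are independent and orthogonal to $L$. Hence
$$r+r'\le m.$$
Put $\alpha_k=2\varepsilon_k^{1/3}$ and define $v^k$ as follows. On the index of a fixed track $j$, let $v^k=q_k^j$. On the range of a moving track $j$, use Lemma 2.6 with $q_k=q_k^j$. On all other indices, let $v_t^k=-\alpha_k$. Then
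$$v^k\to0,\qquad z^k\in S(v^k),\qquad v^k_{t_k^j}=q_k^j\ \text{ for all }j. \tag{6}$$
By (4) and Lemma 2.4(c), any sequence satisfying (6) has $S(v^k)\cap\rho\mathbb B=\emptyset$ for large $k$, and so is bad.

Our sequence lies in a space of dimension at most $r+\kappa$, where $\kappa$ is the largest cost of a moving track, or $1$ if there is none. If $r'=0$, then $\kappa=1$. If $r'\ge2$, then $\kappa\le3\le r'+1$. Thus $r+\kappa\le m+1$ unless $r'=1$ and $\kappa=3$.

In that case all tight tracks have zero slacks and bounded gradients. On their ranges we therefore have $f_t(z)=c_t'w$ with $c_t$ bounded. Redefine $v_t^k=-c_t'w^k$ on these ranges. Property (6) still holds, because $h_k^j(z^k)=0$ and $w^k\to0$. The remaining tracks are loose, so $v^k$ is now a fixed linear function of $(w^k,\alpha_k)\in\mathbb R^{m+1}$. $\square$

**Example 3.2 (Lines do not suffice).** The map $\mathcal F_a^R$ is lhc at every consistent system, because its graph is convex. Indeed, let $x\in\mathcal F(\sigma)$, and let $y$ be feasible for the right-hand side $b+\alpha_0v$, where $\alpha_0\ne0$. For $\alpha$ between $0$ and $\alpha_0$, the point $x+(\alpha/\alpha_0)(y-x)$ is feasible for $b+\alpha v$. This applies separately on each half-line.

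Now consider the following variant of [6, Example 3.9]:
$$\sigma_0=\{2tx\le2t+|t|,\ t\in[-1,1]\},\qquad\mathcal F(\sigma_0)=[\tfrac12,\tfrac32]. \tag{7}$$
With $u=x-1$, its normal form is $f_t(u)=2tu-|t|$, and the gap condition fails. By Proposition 2.3(i), $\mathcal F_a^R$ is not lsc at $\sigma_0$ in any of the three settings. Adding variables with zero coefficients gives $h_a(n)\ge2$ for every $n$.

**Remark 3.3 (Exact constraint sets).** Every closed convex set $X\subset\mathbb R^n$ can be written as $\{x:\chi_j(x)\le0,\ j\ge1\}$ with $\chi_j$ affine. The inequalities $i\chi_j(x)\le1$, for integers $i,j\ge1$, still describe $X$ after any RHS perturbation of size at most $1$. The bound $\max\{2,n\}$ therefore also holds for systems with an unperturbed constraint $x\in X$.

## 4 Perturbing the left-hand side

The graph of $\mathcal F_b$ need not be convex, and we reach the normal form by a projective change of variables. For $(u,w)\in\mathbb R\times\mathbb R^{n-1}$, put
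$$f_t(u,w)=a_t'(1,w)-b_t(1+u),\qquad\Phi(u,w)=\frac{(1,w)}{1+u}. \tag{8}$$
The map $\Phi$ is a homeomorphism from $\{u>-1\}$ onto $\{x_1>0\}$. A bounded change $\Delta a$ of the left-hand side corresponds to the $\mathcal P_1$-valued perturbation $p_t(w)=(\Delta a_t)'(1,w)$. This correspondence is a linear homeomorphism and respects continuity in $t$. Writing $\sigma_p$ for the perturbed system, we have
$$\Phi\big(S(p)\cap\{u>-1\}\big)=\mathcal F(\sigma_p)\cap\{x_1>0\}. \tag{9}$$

**Lemma 4.1 (Feasible sets in an open ray).** *Suppose that $\mathcal F(\sigma)$ is a nondegenerate interval in $\{\lambda e_1:\lambda>0\}$, with $e_1$ in its relative interior. Then (8) is in normal form with $m=n-1$, and $\mathcal F(\sigma_p)\subset\{x_1>0\}$ for all small $p$.*

**Proof.** By (9), $S\cap\{u>-1\}$ is an interval of the $u$-axis with $0$ in its relative interior. By convexity, $S$ lies in that axis.

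Suppose that $p^k\to0$ and $x^k\in\mathcal F(\sigma_{p^k})$ with $x_1^k\le0$. A cluster point of $(x^k)$ would belong to $\mathcal F(\sigma)$, which is impossible. Hence $|x^k|\to\infty$. Every cluster point of $x^k/|x^k|$ is then a recession direction of $\mathcal F(\sigma)$, and so equals $e_1$. This is again a contradiction. $\square$

In this situation, a failure of (1) at $e_1$ makes the origin unstable for $\mathcal P_1$. Conversely, a bad sequence in a space of dimension at most $d$ shows that $\mathcal F_b^R$ is not $d$-lhc, since $\operatorname{int}\mathbb B\subset\{u>-1\}$.

Copying the witnesses as in Section 3 would now take $m+1$ parameters for each fixed track. We avoid this by reproducing only one consequence of the tight witnesses.

**Proposition 4.2 (Tilted constraints).** *Let a system in normal form satisfy the gap condition, and let the origin be unstable for $\mathcal P_1$. Then some space of $\mathcal P_1$-valued perturbations of dimension at most $m+1$ contains a bad sequence.*

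**Proof.** We use the normalizations, witnesses and tracks of Section 2.

*Step 1: a single separating inequality.* Let
$$G_k=\{z\in Q:h_k^j(z)\le0\text{ for all loose }j\}.$$
Take $z^*\in\operatorname{int}E$ and $\hat z=(\hat u,\hat w)=\theta z^*$, where $\theta\in(0,1)$ is so small that $|\hat z|\le\rho$ and $\theta<(1-\theta)s^j$ for every loose $j$. Then $\hat z\in\operatorname{int}E$ and $f_t(\hat z)\le\theta-(1-\theta)s_t$. Hence $\hat z\in G_k$ for large $k$.

For a tight track $j$, put $N_k^j=|c_{t_k^j}|$ if it is steep and $N_k^j=1$ otherwise. Let
$$c^j=\lim_k c_{t_k^j}/N_k^j\in\mathbb R^m .$$
By Lemma 2.4(c), tight tracks exist, and the maximum of their functions $h_k^j/N_k^j$ is positive on the compact convex set $G_k$. By the minimax theorem, some convex combination of these functions is positive on $G_k$. It depends only on $w$ and vanishes at $z^k$, so it equals $\tilde g_k'(w-w^k)$ for some $\tilde g_k\ne0$.

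Along a subsequence, $\tilde g_k$ converges to a convex combination of the $c^j$, and $g_k=\tilde g_k/|\tilde g_k|$ converges to a unit vector $g$. We have
$$g_k'(w-w^k)>0\quad\text{on }G_k. \tag{10}$$
From (10) and (5), respectively, we obtain
$$g'\hat w\ge0,\qquad (c^j)'\hat w<0\ \text{ for every steep tight }j. \tag{11}$$

*Step 2: selecting tracks.* There are two cases.

**Case A:** $g\in\operatorname{cone}\{c^j:j\text{ tight}\}$. By Carathéodory's theorem, $g=\sum_{j\in I}\lambda_jc^j$ with $\lambda_j>0$ and $(c^j)_{j\in I}$ linearly independent.

**Case B:** $g$ is not in this cone. Then $\tilde g_k\to0$, so $0$ is a convex combination of the $c^j$. Choose a minimal nonempty set $I$ with $\sum_{j\in I}\lambda_jc^j=0$ and all $\lambda_j>0$. By minimality, every proper subfamily of $(c^j)_{j\in I}$ is linearly independent.

Let $U=\operatorname{span}\{c^j:j\in I\}$. In Case A, $\dim U=|I|$. In Case B, $\dim U=|I|-1$ and $U=\operatorname{cone}\{c^j:j\in I\}$, so $g\notin U$.

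Let $I_0$ be the set of tracks in $I$ that are not steep. By (11), it is nonempty in both cases. Renumber so that $1\in I_0$. Put $c_k^j=c^j$ for $j\in I_0$, and $c_k^j=c_{t_k^j}/N_k^j$ for $j\in I\setminus I_0$.

*Step 3: placing all the tilt on one track.* We claim that, for large $k$,
$$\tau_kg_k=\lambda_1^k(c^1+d_k)+\sum_{j\in I\setminus\{1\}}\lambda_j^kc_k^j, \tag{12}$$
with $\tau_k>0$, $\lambda_j^k>0$, $d_k\in U^\perp$ and $d_k\to0$. At the same time we choose $\alpha_k\to0$ such that
$$\alpha_k\ge\max\{2\varepsilon_k^{1/3},|w^k|\},\qquad\text{and }\ \alpha_k=g'd_k\ \text{ in Case B}. \tag{13}$$

In Case A, the vectors $c_k^j$, $j\in I$, together with a basis of $U^\perp$, converge to a basis of $\mathbb R^m$. Expanding $g_k$ in them gives (12) with $\tau_k=1$ and $\lambda_j^k\to\lambda_j$. Take $\alpha_k$ equal to the maximum in (13).

In Case B, normalize $\lambda_1=1$. Let $P_k$ be the projection onto $U^\perp$ along $\operatorname{span}\{c_k^j:j\in I\setminus\{1\}\}$. It converges to the orthogonal projection $P$ onto $U^\perp$. Thus $P_kc^1\to0$ and $g'P_kg_k\to|Pg|^2>0$. Choose $\alpha_k\to0$ satisfying the inequality in (13) and $\alpha_k>|g'P_kc^1|$. Set
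$$\tau_k=\frac{\alpha_k+g'P_kc^1}{g'P_kg_k},\qquad d_k=P_k(\tau_kg_k-c^1).$$
Then $0<\tau_k\to0$, $d_k\to0$ and $g'd_k=\alpha_k$. The vector $\tau_kg_k-c^1-d_k$ lies in $\ker P_k$ and tends to $-c^1=\sum_{j\in I\setminus\{1\}}\lambda_jc^j$. Its coefficients in the basis $(c_k^j)_{j\in I\setminus\{1\}}$ are therefore eventually positive. This gives (12) with $\lambda_1^k=1$.

*Step 4: the perturbations.* Put $d_k^1=d_k$, and $d_k^j=0$ for $j\ne1$. Define $v^k$ as follows.

- On a loose track $j$, use Lemma 2.6 with $q_k=q_k^j$. The cost is $1$.
- On a track $j\in I\setminus I_0$, use Lemma 2.6 with the constant $q_k=q_k^j(z^k)$. The cost is at most $2$, and the constraint $t_k^j$ becomes equivalent to $(c_k^j)'(w-w^k)\le0$.
- For $j\in I_0$ and $t\in R_j$, put
$$v_t^k(w)=(d_k^j)'w-\beta_k^j-\alpha_k|c_t-c^j|,\qquad\beta_k^j=(c^j+d_k^j)'w^k .$$
- On all other indices, put $v_t^k=-\alpha_k$.

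For $j\in I_0$ and $t\in R_j$, (13) gives
$$(f_t+v_t^k)(z^k)=(c_t-c^j)'w^k-s_t-\alpha_k|c_t-c^j|\le0 .$$
Hence $z^k\in S(v^k)$. Clearly $v^k\to0$.

Suppose that $z\in S(v^k)\cap\rho\mathbb B$ with $k$ large. By (4) and the definition on loose tracks, $z\in G_k$. For $j\in I_0$, let $l\to\infty$ in the constraints indexed by $t_l^j$. This gives $(c^j+d_k^j)'(w-w^k)\le0$. Combining these inequalities with those for $j\in I\setminus I_0$, by means of (12), yields $g_k'(w-w^k)\le0$. This contradicts (10), so $(v^k)$ is bad.

Finally, $v^k$ is a fixed linear function of
$$d_k\in U^\perp,\qquad(\beta_k^j)_{j\in I_0},\qquad\alpha_k,\qquad\alpha_k^2,$$
where $\alpha_k^2$ is needed only if $I_0\ne I$. These are at most $(m-\dim U)+|I|+1$ parameters. In Case A this number is $m+1$. In Case B it is $m+2$, but $\alpha_k=g'd_k$ is redundant. $\square$

**Theorem 4.3 (Upper bounds for $\mathcal F_b^R$).** *Suppose that $\mathcal F_b^R$ is not lsc at a consistent system $\sigma$. Then it is not $\max\{2,n\}$-lhc at $\sigma$. In the bounded and continuous settings with $n\ge2$, it is not even lhc at $\sigma$.*

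**Proof.** By [6, Proposition 4.5(i)], $\sigma$ has no strong Slater point and $\mathcal F(\sigma)$ is not a singleton.

Suppose first that $\mathcal F(\sigma)$ is not contained in an open ray from the origin. We repeat the argument of [6, Proposition 4.5(iii)]. There are $x^0,x^1\in\mathcal F(\sigma)$ and $c\in\mathbb R^n$ with $c'x^0>0\ge c'x^1$. For $\varepsilon>0$, the system $\{(a_t+\varepsilon c)'x\le b_t,\ t\in T\}$ has the solution $x^1$. It has no solution with $c'x>0$, since that would be a strong Slater point of $\sigma$. Thus $\mathcal F_b^R$ is not lhc.

Otherwise, choose linear coordinates in which (1) fails at $e_1\in\operatorname{rint}\mathcal F(\sigma)$. Lemma 4.1 gives a normal form with $m=n-1$ whose origin is unstable for $\mathcal P_1$. In the general setting, apply Proposition 4.2 if the gap condition holds, and Proposition 2.3(i) if it fails. In the other two settings it fails by Corollary 2.5. Then Proposition 2.3(ii) applies for $n\ge2$, and Proposition 2.3(i) for $n=1$. $\square$

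**Example 4.4 (One and two variables).** For the system $\sigma_0$ in (7), formula (8) gives $f_t(u)=-|t|-(2t+|t|)u$. The gap condition fails, so $\mathcal F_b^R$ is not lsc at $\sigma_0$ in any setting. Here $m=0$ and $\mathcal P_1=\mathcal P_0$, so the map $p\mapsto S(p)\cap\{u>-1\}$ has convex graph. The argument of Example 3.2, together with (9) and Lemma 4.1, shows that $\mathcal F_b^R$ is lhc at $\sigma_0$. Hence $h_b(1)\ge2$ in all settings.

In the general setting, regard $\sigma_0$ as a system in the first of two variables, and add the constraints $\pm kx_2\le1$ for $k\ge1$. After any small LHS perturbation, these still force $x_2=0$. The constraints $t=\pm1$ then force $0<x_1<2$, and the added constraints hold at all such points $(x_1,0)$. The perturbed feasible sets are thus those of the one-variable example, multiplied by $\{0\}$. It follows that $h_b(2)\ge2$.

## 5 Perturbing along analytic families

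Let $m=n-1\ge2$. In the system below, a loss of lower semicontinuity requires two things at once. The vertex of a simplicial cone must be placed near a point $\xi^k\in\mathbb R^m$ whose coordinates decay at $m$ rationally independent exponential rates. Another constraint must be moved by an amount of order at least $1/k$. An analytic family with $m$ parameters cannot produce all these scales together.

**The system.** Put $\gamma_i=\pi^{i-1}$ for $1\le i\le m$. These numbers are linearly independent over $\mathbb Q$. For integers $k\ge1$, let
$$\xi^k=\big(\exp(-k\gamma_1),\dots,\exp(-k\gamma_m)\big),$$
and define
$$K=\Big\{w:\sum_{i<m}|w_i|\le2w_m\Big\},\qquad C=\operatorname{conv}\big(\{0\}\cup\{\xi^k:k\ge1\}\big)+K .$$
The set $C$ is closed and convex, lies in $\{w_m\ge0\}$, and satisfies $C+K=C$. Write $C=\{w:\chi_j(w)\le0,\ j\ge1\}$ with $\chi_j$ affine. Let
$$\ell_k(w)=w_m-\xi_m^k-\mu_k(w_1-\xi_1^k),\qquad\mu_k=\gamma_m(\xi_1^k)^{\gamma_m-1}.$$

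By strict convexity of $s\mapsto s^{\gamma_m}$, the function $\ell_k$ is positive at $0$ and at every $\xi^l$ with $l\ne k$. Since $\gamma_m>3$, we have $0<\mu_k<3\exp(-2)<1/2$. The linear part of $\ell_k$ is therefore positive on $K\setminus\{0\}$. Consequently $\ell_k>0$ on $C\setminus\{\xi^k\}$, and the sets $\{w\in C:\ell_k(w)\le\varepsilon\}$ are compact and shrink to $\{\xi^k\}$ as $\varepsilon\searrow0$. Choose $M_k\ge1$ such that
$$w\in C,\quad M_k\ell_k(w)\le1\quad\Longrightarrow\quad\tfrac12\xi_i^k\le w_i\le2\xi_i^k\ \text{ for all }i. \tag{14}$$

Define $Aw=(w_1,\dots,w_{m-1},\,w_m-\sum_{i<m}w_i)$. The columns of $A^{-1}$ are $e_i+e_m$ for $i<m$, and $e_m$. All of them lie in $\operatorname{int}K$. The functions $f_t$, in the variables $(u,w)\in\mathbb R\times\mathbb R^m$, are the left sides of
$$\pm u-\tfrac12\le0, \tag{15}$$
$$Aw\le0, \tag{16}$$
$$i\chi_j(w)-1\le0\qquad(i,j\ge1), \tag{17}$$
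$$\frac{u-\frac12}{k}-M_k\ell_k(w)\le0\qquad(k\ge1). \tag{18}$$
Letting $i\to\infty$ in (17) shows that $w\in C$ for every $(u,w)\in S(p)$ and every perturbation $p$. A nonzero solution of (16) has $w_m<0$. Hence $S=[-\frac12,\frac12]\times\{0\}$, and the system is in normal form.

**Proposition 5.1 (Failure of lower semicontinuity).** *There are $\mathcal P_0$-valued perturbations $p^k\to0$ with $S(p^k)=[-\frac12,0]\times\{\xi^k\}$.*

**Proof.** Replace (16) by $A(w-\xi^k)\le0$, and add $1/(2k)$ to the $k$-th function in (18). A feasible point has $\xi^k-w\in K$, so $\ell_k(w)\le0$. Since $w\in C$, this forces $w=\xi^k$. The modified constraint in (18) then reads $u\le0$. Conversely, all the constraints hold on $[-\frac12,0]\times\{\xi^k\}$. $\square$

We use Hironaka's theorem in the following form [3, Corollary 4.9]. Let $\varphi\not\equiv0$ be real-analytic on a connected open set $\Omega\subset\mathbb R^d$. Then there are a $d$-dimensional real-analytic manifold $\widetilde\Omega$ and a proper surjective analytic map $\Pi:\widetilde\Omega\to\Omega$ such that, in suitable coordinates centred at any point, $\varphi\circ\Pi$ is locally a monomial times a nonvanishing analytic function.

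**Lemma 5.2 (Scales of analytic functions).** *Let $\varphi_0,\dots,\varphi_m$ be real-analytic near $0\in\mathbb R^d$, with $d\le m$. Suppose that $\alpha^r\to0$ and $\varphi_i(\alpha^r)\ne0$ for all $i,r$. Then there are integers $N_0,\dots,N_m$, not all zero, such that $\sum_iN_i\log|\varphi_i(\alpha^r)|$ is bounded along a subsequence.*

**Proof.** Apply Hironaka's theorem to $\varphi_0\cdots\varphi_m$ on a small ball. Lift the points $\alpha^r$ through $\Pi$. By properness, a subsequence of the lifts converges. The ring of convergent power series has unique factorization, so near the limit each $\varphi_i\circ\Pi$ is a monomial times a nonvanishing function. The $m+1$ exponent vectors lie in $\mathbb Z^d$, and so satisfy a nontrivial integer relation $(N_i)$. In the corresponding sum of logarithms, only the nonvanishing factors remain. $\square$

**Proposition 5.3 (Stability along analytic families).** *Let $p(\alpha)$, for $\alpha$ near $0\in\mathbb R^d$ with $d\le m$, be $\mathcal P_1$-valued perturbations of (15)–(18). Suppose that their coefficients are analytic in $\alpha$ and that $\|p(\alpha)\|=O(|\alpha|)$. If $\alpha^r\to0$ and $S(p(\alpha^r))\ne\emptyset$ for all $r$, then $S\subset\operatorname{Liminf}S(p(\alpha^r))$.*

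**Proof.** For small $\alpha$, the perturbed constraints (16) can be written as
$$A(\alpha)\big(w-\zeta(\alpha)\big)\le0,$$
where $A(0)=A$, the map $\zeta$ is analytic with $\zeta(0)=0$, and the columns of $A(\alpha)^{-1}$ lie in $K$. If $(u,w)\in S(p(\alpha))$, then $w\in C$ and $\zeta(\alpha)-w\in K$. Hence $\zeta^r:=\zeta(\alpha^r)\in C$ for large $r$.

Fix $\bar u$ with $|\bar u|<\frac12$. Since inner limits are closed, it suffices to show that $(\bar u,\zeta^r)\in S(p(\alpha^r))$ for large $r$. This point eventually satisfies all the perturbed constraints (15), (16) and (17).

Suppose that, along a subsequence, it violates the perturbed constraint (18) of index $k_r$. Then
$$\frac{\frac12-\bar u}{k_r}+M_{k_r}\ell_{k_r}(\zeta^r)<\|p(\alpha^r)\|.$$
Both terms on the left are nonnegative. The first gives $|\alpha^r|\ge c/k_r$ for some $c>0$. The second allows us to apply (14). Thus $k_r\to\infty$ and
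$$\log|\alpha^r|^2=O(\log k_r),\qquad\log\zeta_i^r=-k_r\gamma_i+O(1)\quad(1\le i\le m).$$

Apply Lemma 5.2 to $\varphi_0=|\alpha|^2$ and $\varphi_i=\zeta_i$. Dividing the resulting bounded sum by $k_r$ gives $\sum_{i\ge1}N_i\gamma_i=0$. Hence $N_1=\dots=N_m=0$ and $N_0\ne0$. But then $\log|\alpha^r|$ is bounded along a subsequence, which contradicts $\alpha^r\to0$. $\square$

**Proof of Theorem 1.3.** For $\mathcal F_a^R$, take the system (15)–(18) itself and apply Propositions 5.1 and 5.3.

For $\mathcal F_b^R$, write each of its functions in the form (8), and let $\sigma$ be the system with the resulting coefficients $(a_t,b_t)$. By (9), $\mathcal F(\sigma)\cap\{x_1>0\}=[\frac23,2]e_1$. By convexity, this segment is all of $\mathcal F(\sigma)$. Lemma 4.1 and (9) now transfer both propositions to LHS perturbations of $\sigma$. $\square$

**Proof of Theorem 1.2.** The upper bounds are Theorems 3.1 and 4.3. The lower bounds equal to $2$ come from Examples 3.2 and 4.4. For $n\ge3$ in the general setting, Theorem 1.3 gives $h_a(n)\ge n$ and $h_b(n)\ge n$. $\square$

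**Remark 5.4 (Sharpness in each codimension).** In the general setting, the bound $\max\{2,m+1\}$ of Theorem 3.1 is attained for all $0\le m<n$. For $m\ge2$, add variables with zero coefficients to (15)–(18). For $m=0$ and $m=1$, do the same with the systems of Example 4.4, now under RHS perturbations, and use Example 3.2.

**Remark 5.5 (Analyticity is needed).** Theorem 1.3 fails for $C^\infty$ families, by a standard interpolation. Given perturbations $p^k\to0$ along which a feasible point stays away from the perturbed feasible sets, pass to a subsequence with $\|p^k\|\le2^{-k^2}$. Take a smooth function $\phi$ supported in $(\frac34,\frac32)$ with $\phi(1)=1$. Then $\alpha\mapsto\sum_k\phi(2^k\alpha)p^k$ is a $C^\infty$ curve of perturbations passing through $p^k$ at $\alpha=2^{-k}$.
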